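# CONVERGENCE OF TRUNCATED HALF-QUADRATIC AND NEWTON ALGORITHMS WITHOUT UNIFORM POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truncated half-quadratic and Newton algorithms, in which preconditioned conjugate gradient (PCG) iterations supply the direction and a quadratic majorant supplies the stepsize. Labat and Idier proved that the gradient tends to zero at every truncation level if the matrices handed to PCG have their spectra in a compact subset of $(0,\infty)$. We remove this requirement in two ways, assuming exact arithmetic, majorants of bounded curvature and preconditioners of bounded condition number.

First, for penalized least squares criteria with a coercive scalar potential $\phi$, convergence at every truncation level extends to singular matrices. It suffices that their weights be nonnegative, locally bounded, and locally at least a positive multiple of the distance from $\phi'$ to a finite set. This covers the unregularized Newton scheme for convex analytic or piecewise polynomial potentials with Lipschitz derivative. For convex piecewise quadratic potentials, such as Huber's, the criterion converges linearly. The result becomes false if the distance is raised to any power larger than one.

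Second, for a differentiable, lower bounded criterion, the matrices may be arbitrary symmetric ones, provided that PCG stops at nonpositive curvature and no later than the usual relative residual test. We also characterize the schedules of tolerances and iteration counts that guarantee a vanishing subsequence of gradients.

**Key words.** Half-quadratic algorithms, truncated-Newton methods, conjugate gradient, singular Hessian, angle condition, Huber potential.

**AMS subject classifications.** 65K05, 65F10, 90C06, 90C30, 68U10

## 1. Introduction

Edge-preserving restoration estimates a signal or an image $x\in\mathbb R^N$ from data $y$ by minimizing a penalized least squares (PLS) criterion
$$\mathcal J(x)=\|Hx-y\|^2+\lambda\sum_{j=1}^C\phi([Vx]_j),\qquad\lambda>0. \tag{1.1}$$
Here $H$ models the observation, $V$ is usually a difference matrix, and $\phi:\mathbb R\to\mathbb R$ is a potential. Several classical algorithms for (1.1) solve linear systems with matrices
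$$A_\omega(x)=2H^{\rm t}H+\lambda V^{\rm t}\,\mathrm{Diag}\{\omega([Vx]_j)\}\,V. \tag{1.2}$$
The weight $\omega(t)=\phi'(t)/t$ gives the half-quadratic (HQ) scheme of Geman and Reynolds (GR) [9]. A constant weight $\omega=1/a$ gives that of Geman and Yang (GY) [10], and $\omega=\phi''$ gives Newton's method. Exact HQ schemes are analyzed in [2].

For large $N$, the systems are solved by a truncated preconditioned conjugate gradient (TPCG) method. With $g_k=\nabla\mathcal J(x_k)$, Labat and Idier [13] consider the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=-\theta\,\frac{g_k^{\rm t}d_k}{d_k^{\rm t}B_kd_k},\qquad\theta\in(0,2). \tag{1.3}$$
The direction $d_k$ results from $I_k$ PCG iterations on $A_ku=-g_k$, with a symmetric positive definite (SPD) preconditioner $M_k$. The matrix $B_k$ is the curvature of a quadratic majorant of $\mathcal J$. They prove that $g_k\to0$ for every sequence $\{I_k\}$ if the spectra of $A_k$, $B_k$ and $M_k$ stay in a compact subset of $(0,\infty)$ [13, Theorem 3.10]. Accordingly, their Newton theorem requires $\phi''>0$ everywhere and $\ker H\cap\ker V=\{0\}$ [13, Theorem 3.17]. This excludes nonconvex potentials. It also excludes Huber's potential, for which the Hessian can be singular on open sets when $H$ is not injective.

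Later work obtained convergence of the iterates from the Kurdyka–Łojasiewicz inequality. In the inexact HQ schemes of [18], the linear system is that of the majorant itself. In the subspace schemes of [6], one direction is assumed to be gradient related.

A degenerate Hessian raises a different difficulty: the direction may become orthogonal to the gradient. Newton's method with a line search can then converge to a nonstationary point [16], even for a strictly convex function [12]. Conditions at a singular point that exclude this behavior are studied in [5]. The usual remedies are a curvature threshold [8], an explicit angle test [7], or regularization [19, 22]. For Huber regression, finite methods based on direct solves and exact line searches are available [15].

We show that (1.3) needs none of these safeguards in two broad situations. The only addition to the algorithm of [13] is the standard convention that PCG stops when it meets nonpositive curvature.

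Our main result keeps the truncation arbitrary and exploits the structure (1.2). Call a locally bounded weight $\omega\ge0$ *admissible* if, for each compact interval $T$, there are a finite set $P$ and a constant $K$ such that
$$\operatorname{dist}(\phi'(t),P)\le K\,\omega(t),\qquad\forall t\in T. \tag{1.4}$$
Assume that $\phi$ is coercive, that $B_k$ is a GY or GR majorant, and that the $M_k$ have bounded condition numbers. Then admissibility implies $g_k\to0$ for every $\{I_k\}$, with no condition on $H$ or $V$ (Theorem 3.8). All the weights treated in [13] are admissible. So is $|\phi''|$ for every analytic or $\mathcal C^1$ piecewise polynomial potential. Among continuous weights, (1.4) is exactly what keeps the directions from becoming orthogonal to the gradient near nonstationary points. If its left-hand side is raised to a power $1+\varepsilon$, convergence itself can fail.

The second result needs no structure. Under the same bounds on the majorants and preconditioners, $A_k$ may be any symmetric matrix, provided that PCG stops no later than the residual test used in the experiments of [13] (Theorem 3.4). This includes the true Hessian for nonconvex potentials. The closest idea we know is in [22, Lemma 3.4], where an unmet residual test controls the angle of the nonpositive curvature directions of MINRES. The approximate solutions are safeguarded there by a separate test.

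Section 2 bounds the angle of TPCG directions. Section 3 derives the convergence theorems, and Section 4 examines the sharpness of their hypotheses. Arithmetic is exact throughout.

## 2. Properties of preconditioned conjugate gradient directions

For an SPD matrix $M$, let $\nu_1(M)$ and $\nu_2(M)$ be its smallest and largest eigenvalues, $\kappa(M)=\nu_2(M)/\nu_1(M)$, and $\|d\|_M^2=d^{\rm t}Md$. Given $b\ne0$, set
$$\cos(b,d)=\frac{b^{\rm t}d}{\|b\|\,\|d\|},\qquad \sigma(d)=\frac{b^{\rm t}d}{\|d\|_M}.$$
When $b^{\rm t}d>0$, these quantities satisfy
$$\nu_1(M)^{1/2}\sigma(d)\le\|b\|\cos(b,d)\le\nu_2(M)^{1/2}\sigma(d). \tag{2.1}$$

Let $A$ be symmetric. PCG for $Au=b$ starts from $u_0=0$, $r_0=b$, $p_0=M^{-1}b$. Write $\rho_i=r_i^{\rm t}M^{-1}r_i$. As long as $r_i\neq0$ and $p_i^{\rm t}Ap_i>0$, it computes
$$\tau_i=\frac{\rho_i}{p_i^{\rm t}Ap_i},\quad u_{i+1}=u_i+\tau_ip_i,\quad r_{i+1}=r_i-\tau_iAp_i,\quad p_{i+1}=M^{-1}r_{i+1}+\frac{\rho_{i+1}}{\rho_i}p_i. \tag{2.2}$$

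**Definition 2.1.** Let $I\ge1$ be such that $r_0,\dots,r_{I-1}$ are defined and nonzero. If $p_{I-1}^{\rm t}Ap_{I-1}>0$, the *TPCG direction of order $I$* is $u_I$. Otherwise it is either $p_{I-1}$ or, when $I\ge2$, $u_{I-1}$. Both choices are allowed.

The residuals $r_i=b-Au_i$ satisfy $r_i^{\rm t}M^{-1}r_l=0$ for $i\ne l$. This classical property [11] only requires the symmetry of $A$; see [14, Property 1], applied to $M^{-1/2}AM^{-1/2}$ and $M^{-1/2}b$. In particular $I\le N$.

In the next lemma, the formula for $p_i$ goes back to [11], and the monotonicity of the angle is due to Dai, Martínez and Yuan [7].

**Lemma 2.2.** *Every TPCG direction $d$ of order $I$ satisfies $b^{\rm t}d>0$ and*
$$\sigma(d)^{-2}\le\sum_{l<I}\rho_l^{-1}. \tag{2.3}$$
*If $A$ is SPD, then $\sigma(d)\ge\sigma(A^{-1}b)$.*

*Proof.* Let $S_i=\sum_{l<i}\tau_l\rho_l$, which increases with $i$ from $S_0=0$. By (2.2),
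$$p_i=\rho_i\sum_{l\le i}\frac{M^{-1}r_l}{\rho_l},\qquad u_i=\sum_{l<i}(S_i-S_l)\frac{M^{-1}r_l}{\rho_l}.$$
By orthogonality, a vector $v=\sum_ls_lM^{-1}r_l/\rho_l$ has $b^{\rm t}v=s_0$ and $\|v\|_M^2=\sum_ls_l^2/\rho_l$. Hence $b^{\rm t}p_i=\rho_i$, $b^{\rm t}u_i=S_i$, and
$$\sigma(p_i)^{-2}=\sum_{l\le i}\frac1{\rho_l},\qquad \sigma(u_i)^{-2}=\sum_{l<i}\Big(1-\frac{S_l}{S_i}\Big)^2\frac1{\rho_l}, \tag{2.4}$$
the latter for $i\ge1$. This proves (2.3), and shows that $\sigma(u_i)$ is nonincreasing in $i$. If $A$ is SPD, the recursion ends at $A^{-1}b$. □

The comparison with the exact solution has a limiting form for singular systems, even inconsistent ones.

**Lemma 2.3.** *Let $A$ be positive semidefinite, and let the SPD matrices $A_\varepsilon$ tend to $A$ as $\varepsilon\downarrow0$. Every TPCG direction $d$ for $Au=b$ satisfies*
$$\cos(b,d)\ge\kappa(M)^{-1/2}\limsup_{\varepsilon\downarrow0}\cos(b,A_\varepsilon^{-1}b).$$

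*Proof.* Let $I$ be the order of $d$, and mark by $\varepsilon$ the quantities generated with $A_\varepsilon$. The denominators in the first $I-1$ steps of (2.2) are positive. Thus, for $i<I$, the vectors $u_i^\varepsilon,r_i^\varepsilon,p_i^\varepsilon$ are defined for small $\varepsilon$ and tend to $u_i,r_i,p_i$. Since $A_\varepsilon$ is SPD, $u_I^\varepsilon$ is defined too.

If $p_{I-1}^{\rm t}Ap_{I-1}>0$, then $u_I^\varepsilon\to u_I$. Otherwise this curvature is zero, so $\tau^\varepsilon_{I-1}\to+\infty$ and $u_I^\varepsilon/\tau_{I-1}^\varepsilon\to p_{I-1}$. In all cases $\sigma(d)=\lim\sigma(u_i^\varepsilon)$, with $i=I$ or $i=I-1\ge1$. Lemma 2.2 gives $\sigma(u_i^\varepsilon)\ge\sigma(A_\varepsilon^{-1}b)$, and (2.1) concludes. □

We now turn to structured systems. Fix a matrix $W$ with rows $w_1^{\rm t},\dots,w_m^{\rm t}$, nonempty finite sets $P_1,\dots,P_m\subset\mathbb R$, and $K\ge0$. Consider
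$$A=W^{\rm t}\mathrm{Diag}\{\delta_j\}W,\qquad b=W^{\rm t}z,\qquad \delta_j\ge0,\qquad\operatorname{dist}(z_j,P_j)\le K\delta_j\quad\forall j. \tag{2.5}$$

The following estimate is the key step. It joins two known bounds that are uniform in the weights. The case $P_j=\{0\}$ corresponds to the boundedness of scaled pseudoinverses [20]. The case $K=0$ corresponds to the angle bound for affine-scaling directions [21]. The use of the Cauchy–Binet formula follows [3].

**Lemma 2.4.** *Let $W$ have rank $N$. There exist $\zeta,\gamma>0$, depending only on $W$ and the sets $P_j$, with the following property. Under (2.5), for every $\varepsilon>0$, the vector $v=(A+\varepsilon W^{\rm t}W)^{-1}b$ satisfies*
$$\|v\|\le\beta+\frac2\gamma\,b^{\rm t}v,\qquad\beta=\frac{NK}{\zeta}. \tag{2.6}$$
*If every nonzero $\delta_j$ is at least $\underline\delta>0$, then (2.6) also holds with $\beta=N\|b\|/(\zeta^2\underline\delta)$.*

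*Proof.* Put $A_\varepsilon=A+\varepsilon W^{\rm t}W$. For a set $E$ of $N-1$ row indices, define $n_E$ by requiring that $n_E^{\rm t}h$ be the determinant with rows $w_j^{\rm t}$, $j\in E$, and $h^{\rm t}$. The Cauchy–Binet formula gives, for all $h$,
$$\det(A_\varepsilon)\,h^{\rm t}A_\varepsilon^{-1}h=\det(A_\varepsilon+hh^{\rm t})-\det A_\varepsilon=\sum_E(n_E^{\rm t}h)^2\prod_{j\in E}(\delta_j+\varepsilon).$$
Normalizing the nonzero $n_E$, we obtain a finite set $\mathcal U$ of unit vectors, depending only on $W$, and coefficients $\mu_n\ge0$ such that
$$A_\varepsilon^{-1}=\sum_{n\in\mathcal U}\mu_nnn^{\rm t}.$$
Consequently,
$$\|v\|\le\sum_n\mu_n|n^{\rm t}b|,\qquad b^{\rm t}v=\sum_n\mu_n(n^{\rm t}b)^2,\qquad \sum_n\mu_n\,n^{\rm t}A_\varepsilon n=\operatorname{tr}(A_\varepsilon^{-1}A_\varepsilon)=N. \tag{2.7}$$

Let $\zeta$ be the smallest nonzero value of $|w_j^{\rm t}n|$ over all $j$ and $n\in\mathcal U$. The numbers $\sum_j(w_j^{\rm t}n)\pi_j$, with $n\in\mathcal U$ and $\pi_j\in P_j$, form a finite set. Choose $\gamma>0$ such that its nonzero elements have modulus at least $\gamma$.

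Fix $n\in\mathcal U$, let $\pi_j\in P_j$ be nearest to $z_j$, and write
$$n^{\rm t}b=q+e,\qquad q=\sum_j(w_j^{\rm t}n)\pi_j,\qquad |e|\le K\sum_j|w_j^{\rm t}n|\,\delta_j\le\frac K\zeta\,n^{\rm t}A_\varepsilon n.$$
If $|n^{\rm t}b|\ge\gamma/2$, then $|n^{\rm t}b|\le2(n^{\rm t}b)^2/\gamma$. If $|n^{\rm t}b|<\gamma/2$, then $|n^{\rm t}b|\le|e|$: this is clear for $q=0$, while $q\neq0$ forces $|e|>\gamma/2$. In both cases,
$$|n^{\rm t}b|\le\frac\beta N\,n^{\rm t}A_\varepsilon n+\frac2\gamma(n^{\rm t}b)^2. \tag{2.8}$$
Multiplying by $\mu_n$, summing, and using (2.7) yields (2.6).

For the last assertion, it suffices to check (2.8) with the new $\beta$. If some $j$ has $w_j^{\rm t}n\ne0$ and $\delta_j>0$, then $n^{\rm t}A_\varepsilon n\ge\zeta^2\underline\delta$, so the first term on the right is at least $\|b\|$. Otherwise $e=0$, so $n^{\rm t}b$ is zero or has modulus at least $\gamma$. □

Thus the exact solution can be arbitrarily long, but only if $b^{\rm t}v$ is proportionally large.

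**Lemma 2.5.** *Fix $W$, of any rank, the sets $P_j$, and constants $K,\bar\delta,\bar\kappa$. There exists $C_1>0$ such that, whenever (2.5) holds with $b\neq0$, all $\delta_j\le\bar\delta$ and $\kappa(M)\le\bar\kappa$, every TPCG direction of every order satisfies*
$$\cos(b,d)\ge C_1\|b\|.$$
*If moreover every nonzero $\delta_j$ is at least a fixed $\underline\delta>0$, then $\cos(b,d)\ge C_2$ for a constant $C_2>0$.*

*Proof.* Appending the rows of the identity to $W$, with $\delta_j=z_j=0$ and $P_j=\{0\}$, changes neither $A$ nor $b$. We may therefore assume that $W$ has rank $N$. The vector $v$ of Lemma 2.4 satisfies $b^{\rm t}v\ge\|b\|^2/((\bar\delta+\varepsilon)\|W\|^2)$. Multiply (2.6) by $\|b\|/b^{\rm t}v$ and apply Lemma 2.3 to get
$$\frac1{\cos(b,d)}\le\bar\kappa^{1/2}\Big(\frac{\beta\,\bar\delta\,\|W\|^2}{\|b\|}+\frac{2\|b\|}\gamma\Big).$$
Since $\operatorname{dist}(z_j,P_j)\le K\bar\delta$, the norm $\|b\|$ is bounded by a constant. The two values of $\beta$ now give the two assertions. □

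## 3. Global convergence

### 3.1. Results for general criteria

From now on, $d_k$ is a TPCG direction of order $I_k$ for $A_ku=-g_k$, with $A_k$ symmetric, and $c_k=\cos(-g_k,d_k)$. Lemma 2.2 gives $c_k>0$. The algorithm stops if $g_k=0$, and we disregard this trivial case. Let $\mathcal L=\{x:\mathcal J(x)\le\mathcal J(x_0)\}$.

**Assumption 3.1.** *$\mathcal J$ is differentiable and bounded below. The $B_k$ are symmetric, with eigenvalues at most $\nu>0$. There is an open set $\mathcal N\supset\mathcal L$ such that, whenever $x_k\in\mathcal L$,*
$$\mathcal J(x)\le\mathcal J(x_k)+g_k^{\rm t}(x-x_k)+\tfrac12(x-x_k)^{\rm t}B_k(x-x_k),\qquad\forall x\in\mathcal N. \tag{3.1}$$

**Assumption 3.2.** *The $M_k$ are SPD, and $\kappa(M_k)\le\bar\kappa$ for all $k$.*

The next lemma is the Armijo estimate of [13, Lemma 3.6], in a form that does not involve $A_k$. Put $\Omega=\theta(2-\theta)/(2\nu)$ and $\Delta=\mathcal J(x_0)-\inf\mathcal J$.

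**Lemma 3.3.** *Under Assumption 3.1, iteration (1.3) is well defined, stays in $\mathcal L$, and satisfies*
$$\mathcal J(x_k)-\mathcal J(x_{k+1})\ge(1-\theta/2)\,c_k\|g_k\|\,\|x_{k+1}-x_k\|\ge\Omega\,c_k^2\|g_k\|^2. \tag{3.2}$$
*In particular, $\sum_kc_k^2\|g_k\|^2\le\Delta/\Omega$.*

*Proof.* Suppose $x_k\in\mathcal L$, and set $q(\alpha)=\alpha g_k^{\rm t}d_k+\alpha^2d_k^{\rm t}B_kd_k/2$. Consider an interval $[0,\bar\alpha]$ on which $q\le0$. On this interval, (3.1) shows that $x_k+\alpha d_k$ belongs to the closed set $\mathcal L$ if and only if it belongs to the open set $\mathcal N$. By connectedness, it always does, so $\mathcal J(x_k+\alpha d_k)\le\mathcal J(x_k)+q(\alpha)$ there.

If $d_k^{\rm t}B_kd_k\le0$, this holds for all $\alpha\ge0$ and contradicts lower boundedness. Hence $\alpha_k$ is defined and positive, and we may take $\bar\alpha=\alpha_k$. Finally, $q(\alpha_k)=(1-\theta/2)\alpha_kg_k^{\rm t}d_k$ and $\alpha_k\|d_k\|\ge\theta c_k\|g_k\|/\nu$. □

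We first place no restriction on $A_k$. In terms of the residuals of the $k$th inner loop, define
$$\eta_k=\min_{i<I_k}\frac{\|r_i\|}{\|r_0\|},\qquad\Gamma_k=1+\frac{I_k-1}{\eta_k^2}. \tag{3.3}$$
The final residual $r_{I_k}$ does not enter this definition. If the loop stops no later than the first $i$ with $\|r_i\|<\eta\|r_0\|$, where $\eta\in(0,1)$, then $\eta_k\ge\eta$.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\{A_k\}$ be any sequence of symmetric matrices. Then*
$$\sum_k\frac{\|g_k\|^2}{\Gamma_k}\le\frac{\bar\kappa\Delta}\Omega. \tag{3.4}$$
*Consequently:*

(i) *If $\sum_k1/\Gamma_k=\infty$, then $\liminf\|g_k\|=0$.*

(ii) *If $\eta_k\ge\psi(\|g_k\|)$ for a nondecreasing $\psi:(0,\infty)\to(0,1]$, then $g_k\to0$.*

(iii) *If $\eta_k\ge\eta>0$, then $\inf c_k>0$ and $\sum_k\|g_k\|^2\le\bar\kappa\Delta\max_kI_k/(\Omega\eta^2)$.*

*Proof.* Since $\rho_l\ge\|r_l\|^2/\nu_2(M_k)$, inequality (2.3) gives $\sigma(d_k)^{-2}\le\nu_2(M_k)\Gamma_k/\|g_k\|^2$. By (2.1), $c_k^2\ge1/(\bar\kappa\Gamma_k)$. Lemma 3.3 then yields (3.4), and (i) follows. The bound $\Gamma_k\le I_k/\eta_k^2\le N/\eta_k^2$ gives (iii). In case (ii), it gives $\psi(\|g_k\|)\|g_k\|\to0$, hence $g_k\to0$. □

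Two remarks are in order. If the $A_k$ are SPD with bounded condition numbers, Lemma 2.3 gives $c_k\ge\bar\kappa^{-1/2}/\kappa(A_k)$ at every order, which recovers [13, Theorem 3.10]. Also, a bounded sequence along which a real analytic $\mathcal J$ strictly decreases, by at least a fixed positive multiple of $\|g_k\|\|x_{k+1}-x_k\|$, is convergent [1, Theorem 3.2]. By (3.2), this applies in case (iii) when $\mathcal J$ is analytic and $\mathcal L$ is bounded.

For sums of functions of linear forms, the restriction on the residuals can be removed.

**Theorem 3.5.** *Let $\mathcal J(x)=\sum_{j=1}^mf_j(w_j^{\rm t}x)$, with differentiable $f_j$, and let Assumptions 3.1 and 3.2 hold. Let $A_k=\sum_j\delta_{k,j}w_jw_j^{\rm t}$. Suppose that there are finite sets $P_j$ and constants $K,\bar\delta$ such that*
$$0\le\delta_{k,j}\le\bar\delta,\qquad\operatorname{dist}\big(f_j'(w_j^{\rm t}x_k),P_j\big)\le K\delta_{k,j},\qquad\forall j,k. \tag{3.5}$$
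*Then, for every truncation sequence $\{I_k\}$,*
$$\sum_k\|g_k\|^4<\infty,\qquad\text{and hence}\qquad\lim_{k\to\infty}\nabla\mathcal J(x_k)=0. \tag{3.6}$$
*If the nonzero $\delta_{k,j}$ are bounded away from zero, then $\inf c_k>0$ and $\sum_k\|g_k\|^2<\infty$.*

*Proof.* The system $A_ku=-g_k$ has the form (2.5), with $z_j=-f_j'(w_j^{\rm t}x_k)$ and the sets $-P_j$. Lemma 2.5 gives $c_k\ge C_1\|g_k\|$, and $c_k\ge C_2$ in the second case. Both conclusions follow from Lemma 3.3. □

No minimizer is required here. For instance, $f(t)=\log(1+e^t)$ satisfies $\operatorname{dist}(f',\{0,1\})\le2f''\le1/2$ on $\mathbb R$. Thus (3.5) holds for the Hessians of unpenalized logistic regression, whatever the data.

### 3.2. Application to PLS criteria

We return to (1.1), with the two usual choices of majorant.

**Assumption 3.6.** *$\phi$ is $\mathcal C^1$ and coercive, and one of the following holds.*

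(GY) *$\phi'$ is $L$-Lipschitz, and $B_k$ is the matrix (1.2) with constant weight $1/a$, where $0<a\le1/L$.*

(GR) *$\phi$ is even, $\phi(\sqrt{\cdot})$ is concave on $\mathbb R^+$, and $\phi'(t)/t$ is bounded. The matrix $B_k$ is (1.2) at $x_k$, with this weight extended by continuity at $0$.*

**Lemma 3.7.** *Let $\phi$ be $\mathcal C^1$. A locally bounded weight $\omega\ge0$ is admissible in each of the following cases:*

(i) *$\omega$ has a positive infimum on every compact interval;*

(ii) *$\phi'(t)=t\,\omega(t)$ for all $t$;*

(iii) *every compact interval splits into finitely many intervals, in the interior of which $\phi$ is $\mathcal C^2$, $|\phi''|$ is monotone and $\omega\ge|\phi''|$.*

*Proof.* In cases (i) and (ii), take $P=\{0\}$. In case (iii), let $P$ consist of the values of $\phi'$ at the endpoints of the pieces of $T$. Then (1.4) is trivial at these endpoints. For $t$ inside a piece, choose the endpoint $s$ of that piece towards which $|\phi''|$ is nonincreasing. We get
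$$|\phi'(t)-\phi'(s)|\le|t-s|\,|\phi''(t)|\le|T|\,\omega(t).\qquad\square$$

Case (iii) applies with $\omega=|\phi''|$ to real analytic potentials. It also applies to $\mathcal C^1$ piecewise polynomial potentials with finitely many pieces, using a one-sided value at each knot. When such a potential is convex, $A_\omega$ is the unmodified Hessian wherever the latter is given by $\phi''$.

**Theorem 3.8.** *Let $\mathcal J$ be given by (1.1), with arbitrary $H$ and $V$. Let Assumptions 3.2 and 3.6 hold, and let $A_k=A_\omega(x_k)$ for an admissible weight $\omega$. Then, for every $x_0$ and every truncation sequence, $\{\mathcal J(x_k)\}$ is nonincreasing and (3.6) holds.*

*Proof.* Since $\phi$ is continuous and coercive, $\phi$ and $\mathcal J$ are bounded below. Let $\omega_B$ be the bounded weight defining $B_k$. We have
$$\phi(s)\le\phi(t)+\phi'(t)(s-t)+\tfrac12\omega_B(t)(s-t)^2,\qquad\forall s,t.$$
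In case (GY), this follows from the Lipschitz bound. In case (GR), it is the tangent inequality for $\phi(\sqrt\cdot)$ at $t^2$. Thus Assumption 3.1 holds with $\mathcal N=\mathbb R^N$, and Lemma 3.3 applies.

On $\mathcal L$, every term of (1.1) is bounded above. Hence $\|Hx_k-y\|\le R$ for some $R$, and all $[Vx_k]_j$ lie in a compact interval $T$. The data terms $(t-y_j)^2$ have weight $2$, and satisfy (3.5) with the set $\{0\}$ and the constant $R$. The penalty terms $\lambda\phi$ have weight $\lambda\omega$, and satisfy (3.5) with the set $\lambda P$, by (1.4). Theorem 3.5 concludes. □

By Lemma 3.7(i)–(ii), this contains [13, Theorems 3.16 and 3.17]. For potentials of Huber's type, much more can be said.

**Theorem 3.9.** *Let $\mathcal J$ be given by (1.1), and let Assumptions 3.2 and 3.6 hold. Let $\phi$ be convex and piecewise quadratic with finitely many pieces. Take $A_k=A_{\phi''}(x_k)$, with one-sided values at the knots. For each $x_0$, there is $q\in(0,1)$, independent of the truncation sequence, such that*
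$$\mathcal J(x_{k+1})-\min\mathcal J\le q\,\big(\mathcal J(x_k)-\min\mathcal J\big),\qquad\forall k. \tag{3.7}$$
*If $\ker H\cap\ker V=\{0\}$, then $\|x_k-\hat x\|=O(q^{k/2})$ for some minimizer $\hat x$, even if the minimizer is not unique.*

*Proof.* The weight is admissible and takes finitely many values. The preceding proof and the last assertion of Theorem 3.5 give $c_k\ge C_2>0$, where $C_2$ does not depend on $\{I_k\}$.

The criterion is a coercive continuous function of $(Hx,Vx)$, which ranges over a subspace, so it attains its minimum. A convex function that is quadratic on each of finitely many polyhedra covering $\mathbb R^N$, and attains its minimum, satisfies the Łojasiewicz inequality with exponent $1/2$ on each level set [4, Corollary 9]. That is, for some $\mu>0$,
$$\|\nabla\mathcal J(x)\|^2\ge\mu\,(\mathcal J(x)-\min\mathcal J),\qquad\forall x\in\mathcal L.$$
Together with (3.2), this gives (3.7) for $q=\max\{1/2,\,1-\Omega C_2^2\mu\}$. Another use of (3.2) gives $\|g_k\|=O(q^{k/2})$.

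The weight $\omega_B$ has a positive infimum on $T$. In case (GR), this is because the concave, coercive function $\phi(\sqrt\cdot)$ has a positive nonincreasing derivative. The kernel condition therefore yields $\nu_1(B_k)\ge\nu_0>0$. By (1.3), $\|x_{k+1}-x_k\|\le\theta\|g_k\|/\nu_0$, and summing the tail proves the last claim. □

Finally, let $\phi$ be $\mathcal C^2$ and possibly nonconvex, under Assumptions 3.2 and 3.6. Theorem 3.4 applies to $A_k=\nabla^2\mathcal J(x_k)$. It gives $g_k\to0$ if the residual test is used with a fixed tolerance, or with the classical tolerance $\min\{1/2,\|g_k\|^{1/2}\}$ of [17, Algorithm 7.1].

## 4. Sharpness results

For an admissible weight, Lemma 2.5 bounds the cosine of every TPCG direction away from zero near any nonstationary point of (1.1). For continuous weights, the converse holds.

**Proposition 4.1.** *Let $\phi$ be $\mathcal C^1$, and let $\omega\ge0$ be continuous and not admissible. There exist a criterion (1.1) on $\mathbb R^2$, points $x^{(j)}$ tending to a nonstationary point, and unpreconditioned TPCG directions $d^{(j)}$ for $A_\omega(x^{(j)})$, such that $\cos(-\nabla\mathcal J(x^{(j)}),d^{(j)})\to0$.*

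*Proof.* Suppose that every $s$ had a neighborhood on which $|\phi'(t)-\phi'(s)|\le K_s\omega(t)$ for some $K_s$. A finite covering of $T$ would then give (1.4). Hence there are $s$ and $t_j\to s$ such that $e_j=\phi'(t_j)-\phi'(s)$ satisfies $|e_j|>j\,\omega(t_j)$. By continuity, $\omega(s)=0$.

Take $H=(1\ \ 1)$, $V$ the identity and $\lambda=1$. Choose $y$ such that $G=2(2s-y)+\phi'(s)\ne0$. At $x^{(j)}=(t_j,s)$, the gradient is $(G_j+e_j,G_j)$ with $G_j\to G$, and
$$A_\omega(x^{(j)})=\begin{pmatrix}2+\omega(t_j)&2\\2&2\end{pmatrix}.$$
If $\omega(t_j)>0$, the untruncated direction is
$$d^{(j)}=-\frac{e_j}{\omega(t_j)}\,(1,-1)-(0,G_j/2).$$
If $\omega(t_j)=0$, the system is inconsistent. The recursion then ends on a direction of zero curvature, parallel to $(1,-1)$, which we take as $d^{(j)}$. Since $|e_j|>j\,\omega(t_j)$, the line spanned by $d^{(j)}$ tends to that spanned by $(1,-1)$. This line is orthogonal to the limiting gradient $(G,G)$. □

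The next example shows that a slight weakening of (1.4) destroys convergence itself. It meets every hypothesis of [13, Theorem 3.17] except $\phi''(0)>0$. As in [12, 16], the function is built around prescribed iterates.

**Proposition 4.2.** *There is an even, coercive $\mathcal C^\infty$ potential with $0<\phi''(t)\le1$ for $t\ne0$ and the following properties.*

(i) *For every $\varepsilon>0$ and compact interval $T$, there is $K$ such that $|\phi'|^{1+\varepsilon}\le K\phi''$ on $T$.*

(ii) *For the PLS criterion $\mathcal J(t,\xi)=\xi^2+\phi(t)$, iteration (1.3) with exact Newton directions, $\theta=1$, the GY majorant with $a=1/2$, and $x_0=(1/4,1)$ converges to a nonstationary point.*

*Proof.* Here $B_k$ is twice the identity. Let $t_k=2^{-k-2}$ and $s_k=2^{-(k+3)^2}$. We shall arrange that $x_k=(t_k,\xi_k)$, $\phi'(t_k)=s_k$ and $\phi''(t_k)=s_k/D_k$ for suitable $D_k$. The Newton direction is then $-(D_k,\xi_k)$, and
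$$\alpha_k=\frac{s_kD_k+2\xi_k^2}{2(D_k^2+\xi_k^2)}.$$

Suppose that $3/4+t_k\le\xi_k\le1$, as is true for $k=0$. As a function of $D_k$, the product $\alpha_kD_k$ is at least $9/25>t_k/2$ at $D_k=1$. It tends to $s_k/2<t_k/2$ at infinity. We can thus choose $D_k>1$ with
$$\alpha_kD_k=t_k/2=t_k-t_{k+1}.$$
Then $\alpha_k\le t_k-t_{k+1}$, so $\xi_{k+1}=(1-\alpha_k)\xi_k$ lies in $[3/4+t_{k+1},1]$, and the induction continues. The equation for $D_k$ implies $(t_k-s_k)D_k^2\le2D_k$, whence $D_k\le4/t_k$. Therefore $h_k=s_k/D_k$ satisfies
$$s_kt_k/4\le h_k\le s_k. \tag{4.1}$$

It remains to interpolate. Fix a nondecreasing $\mathcal C^\infty$ function $\chi$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, with $\chi'\le6$. For $t\in[t_{k+1},t_k]$, put $u=t/t_{k+1}-1$ and
$$\omega(t)=h_{k+1}(1-\chi(u))+h_k\chi(u)+m_k\chi'(u),$$
where $m_k$ makes the integral over this interval equal to $s_k-s_{k+1}$. The first two terms have integral at most $s_k/8<s_k-s_{k+1}$, so $0<m_k\le s_k/t_{k+1}$. In particular, $0<\omega\le2^{-9}+6\cdot2^{-6}<1$ on this interval.

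Set $\omega=h_0$ on $[t_0,\infty)$ and $\omega(0)=0$, and extend $\omega$ evenly. It is constant near each $t_k$. Its $j$th derivative on $[t_{k+1},t_k]$ is $O(s_kt_k^{-j-1})$, which tends to zero faster than any power of $t_k$. Hence $\omega$ is $\mathcal C^\infty$.

Define $\phi$ by $\phi''=\omega$ and $\phi(0)=\phi'(0)=0$. It is even and coercive, with $\phi'(t_k)=s_k$ and $\phi''(t_k)=h_k$. The iterates are therefore the prescribed ones. They tend to $(0,\xi_\infty)$ with $\xi_\infty\ge3/4$, where the gradient is nonzero. This proves (ii).

On $[t_{k+1},t_k]$, we have $0<\phi'\le s_k$, and (4.1) gives $\phi''\ge s_{k+1}t_{k+1}/4=2^{-3k-12}s_k$. Thus $|\phi'|^{1+\varepsilon}/\phi''\le2^{3k+12}s_k^\varepsilon$, which is bounded in $k$. Since $\phi''=h_0>0$ beyond $t_0$, (i) follows. □

This example also shows that Theorem 3.4(ii) needs its restriction on the residuals, even for the Hessians of a smooth, strictly convex criterion. Our last result shows that the series condition in Theorem 3.4(i) is exact. It uses the freedom, noted in [11], to prescribe the coefficients of the conjugate gradient recursion.

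**Proposition 4.3.** *Prescribe $I_k\in\{1,\dots,N\}$ and $\eta_k\in(0,1]$ such that $\Gamma_k=1+(I_k-1)/\eta_k^2$ satisfies $\sum_k1/\Gamma_k<\infty$. Let $\mathcal J(x)=\|x\|^2/2$, $M_k=\mathrm{Id}$, $B_k=2\,\mathrm{Id}$ and $x_0\ne0$. There exist SPD matrices $A_k$ of norm one such that the $k$th inner loop has $\|r_i\|=\eta_k\|r_0\|$ for $0<i<I_k$ and $r_{I_k}=0$, while $\inf_k\|g_k\|>0$.*

*Proof.* Given $x_k\ne0$, write $I=I_k$. Choose orthogonal vectors $r_0=-x_k,r_1,\dots,r_{I-1}$ with the required norms, and let $r_I=0$. For $i<I$, put $\rho_i=\|r_i\|^2$ and $p_i=\rho_i\sum_{l\le i}r_l/\rho_l$. Given any $\tau_i>0$, define $A$ on the span of these vectors by
$$Ap_i=(r_i-r_{i+1})/\tau_i,$$
and as the identity on the orthogonal complement.

The product $p_i^{\rm t}r_l$ equals $\rho_i$ for $l\le i$ and vanishes otherwise. Hence $p_i^{\rm t}Ap_l=0$ for $i\neq l$, and $p_i^{\rm t}Ap_i=\rho_i/\tau_i$. So $A$ is SPD, and (2.2) reproduces the prescribed vectors.

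By (2.4), $c_k^{-2}\to\Gamma_k$ as $\tau_{I-1}\to\infty$. Choose $\tau_{I-1}$ such that $c_k^2\le2/\Gamma_k$, and set $A_k=A/\|A\|$. This rescaling changes neither the residuals nor $c_k$. Now (1.3) gives
$$\|x_{k+1}\|^2=\big(1-(\theta-\theta^2/4)c_k^2\big)\|x_k\|^2.$$
Since $0<\theta-\theta^2/4<1$ and $\sum_kc_k^2<\infty$, the infinite product of these factors is positive. As $g_k=x_k$, the proof is complete. □

In conclusion, either the structure of a PLS criterion or the residual test can replace uniform positive definiteness. The first mechanism allows every truncation level, but needs nonnegative weights and scalar potentials, and its constants $\zeta$ and $\gamma$ may be very small in high dimension. The second allows indefinite and unbounded matrices, with explicit constants, but limits the accuracy of the inner solves. It thereby gives a theoretical reason for the early stopping that [13] recommends on experimental grounds.

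## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] M. Allain, J. Idier, and Y. Goussard, *On global and local convergence of half-quadratic algorithms*, IEEE Trans. Image Process., 15 (2006), pp. 1130–1142.

[3] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[4] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017), pp. 471–507. Numbering as in arXiv:1510.08234.

[5] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[6] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, *A majorize-minimize subspace approach for $\ell_2$–$\ell_0$ image regularization*, SIAM J. Imaging Sci., 6 (2013), pp. 563–591.

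[7] Y.-H. Dai, J. M. Martínez, and J.-Y. Yuan, *An increasing-angle property of the conjugate gradient method and the implementation of large-scale minimization algorithms with line searches*, Numer. Linear Algebra Appl., 10 (2003), pp. 323–334.

[8] R. S. Dembo and T. Steihaug, *Truncated-Newton algorithms for large-scale unconstrained optimization*, Math. Program., 26 (1983), pp. 190–212.

[9] D. Geman and G. Reynolds, *Constrained restoration and the recovery of discontinuities*, IEEE Trans. Pattern Anal. Mach. Intell., 14 (1992), pp. 367–383.

[10] D. Geman and C. Yang, *Nonlinear image recovery with half-quadratic regularization*, IEEE Trans. Image Process., 4 (1995), pp. 932–946.

[11] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[12] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016), pp. 23–34.

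[13] C. Labat and J. Idier, *Convergence of truncated half-quadratic and Newton algorithms, with application to image restoration*, preprint, June 2007.

[14] A. Lim, Y. Liu, and F. Roosta, *Conjugate direction methods under inconsistent systems*, arXiv:2401.11714.

[15] K. Madsen and H. B. Nielsen, *Finite algorithms for robust linear regression*, BIT, 30 (1990), pp. 682–699.

[16] W. F. Mascarenhas, *Newton's iterates can converge to non-stationary points*, Math. Program., 112 (2008), pp. 327–334.

[17] J. Nocedal and S. J. Wright, *Numerical Optimization*, Springer, New York, 2nd ed., 2006.

[18] M. C. Robini, F. Yang, and Y. Zhu, *Inexact half-quadratic optimization for linear inverse problems*, SIAM J. Imaging Sci., 11 (2018), pp. 1078–1133.

[19] C. W. Royer, M. O'Neill, and S. J. Wright, *A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization*, Math. Program., 180 (2020), pp. 451–488.

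[20] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[21] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Math. Program., 56 (1992), pp. 301–319.

[22] H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek, *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575, 2026.
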